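\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Online Experiment Design for Bilinear Systems:\\
A Short Proof of Termination under Generic Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary termination proof for the online
experiment proposed by Yuan and Cort\'es to collect $T$-persistently
exciting data from an unknown bilinear system. We keep their
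hypotheses: a controllable linear part, zero initial state, and
sufficiently small inputs. An explicit example shows that the
experiment can run forever if the choices it leaves open are made
badly. We prove that it stops provided that, in one of its three
branches, the input avoids a proper affine subspace determined by the
data. All other choices remain arbitrary. The proviso can be enforced
without a model and holds almost surely for inputs drawn from a
density. Under it, the length of the experiment is at most $n+1$ times
the minimum possible, where $n$ is the state dimension.
\end{abstract}

\section{Introduction}

Direct data-driven control replaces the model of a plant by a matrix of
measurements, which must have sufficiently high rank. For a bilinear
plant, some rows of this matrix are products of states and inputs, and
the experimenter cannot assign them freely. Yuan and
Cort\'es~\cite{YC} address this difficulty with an algorithm that
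selects the inputs as the measurements arrive. Their main
result~\cite[Thm.~III.7]{YC} is that the algorithm delivers a matrix of
full row rank. Since full rank is its stopping criterion, the substance
of the result is termination. This paper seeks a simple and complete
argument for it.

\emph{Literature Review.}
For controllable linear systems, the rank condition follows from
persistency of excitation of the input~\cite{WRMD}. Van
Waarde~\cite{vW}, drawing on Hautus' proof of Heymann's lemma~\cite{H},
attains it online with the fewest possible samples, and observes that
each input only has to avoid a proper affine subspace. Later online
designs for linear systems deal with input/output
identification~\cite{CWR} and noise~\cite{WRLL}. Beyond the linear
case, \cite{DT} scales down exciting inputs so that the linearization
dominates, \cite{PB} constructs exciting inputs for switched systems
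with invertible modes, and \cite{SOO} gives statistical guarantees for
identifying noisy bilinear systems.

The only earlier argument for termination that we know of is the one
in~\cite{YC}. It combines an induction on the left kernel of the data
matrix, adapted from~\cite{vW}, with excitation of unbounded order and
a higher-order version of the scaling result of~\cite{DT}. The
latter~\cite[Prop.~III.5]{YC} is stated without proof. Moreover, its
amplitude threshold depends on the input sequence, whereas the
algorithm fixes the amplitude before generating the sequence.

\emph{Statement of Contributions.}
The algorithm in~\cite{YC} leaves several choices to the user. If the
theorem is read as asserting termination for \emph{all} such choices,
it is false, however small the inputs are (Example~\ref{ex:counter}).
We therefore prove it with one amendment: in Step~11 of the algorithm,
the input avoids a proper affine subspace that can be recognized from
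the data. We add no hypothesis on the system or the horizon, and we
obtain a bound on the length of the experiment, which~\cite{YC} does
not provide. The proof shows that an increase in rank is never more
than $n+1$ steps away. It needs only the Cayley--Hamilton theorem, the
triangle inequality, and invariant subspaces. The fundamental lemma
of~\cite{WRMD}, the scaling result, the left-kernel induction, and
excitation of growing order play no role. For completeness, we also
derive the data-based form of the optimal control
problem~\cite[Thm.~IV.1]{YC}, which needs no amendment.

\section{Problem Formulation}

We study\footnote{We write $[a;b]$ for vertical concatenation,
$\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean
norm and the induced matrix norm. The Hankel matrix
$\Hk_r(u_{[0,t]})$ has columns $[u(i);\dots;u(i+r-1)]$,
$0\le i\le t-r+1$. Affine subspaces may be empty, and \emph{proper}
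means different from the whole space.} the system
\begin{equation}\label{eq:sys}
 x(t+1)=Ax(t)+Bu(t)+N\big(x(t)\otimes u(t)\big),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and unknown matrices $A,B,N$. Fix a
horizon $T\ge1$ and let $d=n+(n+1)mT$. Define
\begin{align*}
 v(t)&=[u(t);\,x(t)\otimes u(t)],\\
 g(t)&=[x(t-T+1);\,v(t-T+1);\dots;v(t)]\in\R^d,\\
 \G_T(t)&=[\,g(T-1)\ \cdots\ g(t-1)\,],\qquad V(t)=\im\G_T(t).
\end{align*}
Up to the order of its rows, $\G_T(t)$ is the data matrix of~\cite{YC}.
An experiment of length $L$ is \emph{$T$-persistently exciting} if
$\G_T(L)$ has full row rank, that is, $V(L)=\R^d$. This requires
$L\ge T+d-1$. The problem is to produce such an experiment from
$x(0)=0$, using only the measured states and inputs of norm less than
$\epsilon$.

\section{Obtaining $T$-Persistently Exciting Data}

We first establish two facts about invariant subspaces, and then apply
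them to the online experiment.

\subsection{Reachability along an experiment}

The lifted state $y=[1;x]\in\R^{n+1}$ satisfies $v=y\otimes u$ and
$y(t+1)=M(u(t))\,y(t)$, where
\[
 M(u)=\begin{bmatrix}1&0\\ Bu&A+N(I_n\otimes u)\end{bmatrix}.
\]
The next result is the only place where the size of the inputs matters.
Its threshold does not depend on the elapsed time.

\begin{proposition}[Small inputs never trap the state]\label{prop:span}
Let $(A,B)$ be controllable. There is $\bar\epsilon>0$, depending only
on $A,B,N$, with the following property. If $x(0)=0$ and
$\|u(s)\|<\bar\epsilon$ for $0\le s<t$, then the lifted states
reachable from $y(t)$ in at most $n$ steps, with inputs in $\R^m$, span
$\R^{n+1}$.
\end{proposition}

\begin{proof}
The matrix $M_0=M(0)$ has the eigenvalue $1$, so its characteristic
polynomial is a nonzero multiple of $z^i(1-zp(z))$ for some $i\le n$
and some polynomial $p$. With $P=p(M_0)$, the Cayley--Hamilton theorem
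gives $(I-PM_0)M_0^n=0$. Fix $c\in(0,1]$ with $2c\|P\|\le1$. By
continuity, there is $\bar\epsilon>0$ such that
\[
 E=\big(I-PM(u_n)\big)M(u_{n-1})\cdots M(u_0)
\]
has norm at most $c^n/2$ whenever all $\|u_j\|<\bar\epsilon$.

Let $W_j$ be the span of the lifted states reachable from $y(t)$ in at
most $j$ steps. Then $W_0$ is a line and
$W_{j+1}=W_j+\sum_u M(u)W_j$, so the chain is constant from $j=n$ on.
Thus $W=W_n$ is invariant under every $M(u)$, and hence under $P$ and
$E$.

Put $u(s)=0$ and $y(s)=y(0)=[1;0]$ for $s<0$, which is consistent with
the dynamics, and let $\rho(s)=\dist(y(s),W)$. For $s<t$ we have
$y(s)=Py(s+1)+Ey(s-n)$, with $E$ evaluated at $u(s-n),\dots,u(s)$. A
matrix that preserves $W$ multiplies distances to $W$ by at most its
norm, so
\begin{equation}\label{eq:rho}
 2\rho(s)\le c^{-1}\rho(s+1)+c^n\rho(s-n).
\end{equation}
We claim that $\rho(s+1)\ge c\rho(s)$ for all $s<t$. This is clear for
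$s<0$. If it holds at all times before $s$, then
$c^n\rho(s-n)\le\rho(s)$, and \eqref{eq:rho} gives it at time $s$.

Since $\rho(t)=0$, the claim forces $\rho(0)=0$, that is, $[1;0]\in W$.
Then $W$ also contains $M_0^j(M(u)-I)[1;0]=[0;A^jBu]$ for all $j$ and
$u$. Controllability yields $W=\R^{n+1}$.
\end{proof}

The chain $W_j$ is a standard tool of bilinear realization
theory~\cite{I}, and \eqref{eq:rho} is a scalar form of the familiar
invariant-cone estimate for perturbed matrix products. Our second fact
is the argument of Hautus~\cite{H}, which also underlies~\cite{vW}.

\begin{lemma}[Leaving the span of past states]\label{lem:hautus}
Let $z(s+1)=Fz(s)+J\nu(s)$, with $(F,J)$ controllable. If
$V=\spn\{z(0),\dots,z(r)\}$ is proper, then
$Fz(r)+\im J\not\subseteq V$.
\end{lemma}

\begin{proof}
Otherwise, $V$ contains $Fz(r)$ and $\im J$, and hence also
$Fz(s)=z(s+1)-J\nu(s)$ for $s<r$. It is then a proper $F$-invariant
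subspace containing $\im J$, which controllability excludes.
\end{proof}

The lemma applies directly to the columns of $\G_T(t)$. Indeed,
$g(s+1)=Fg(s)+Jv(s+1)$, where from now on $J=[0;\dots;0;I_{(n+1)m}]$
and
\[
 F[x;v_1;\dots;v_T]=\big[Ax+[B\ N]v_1;\,v_2;\dots;v_T;\,0\big].
\]
This pair is controllable whenever $(A,[B\ N])$ is: out of $n+T$ free
inputs, the first $n$ assign the top block and the last $T$ assign the
other blocks.

\subsection{Termination of the online experiment}

The experiment branches according to the condition
\begin{equation}\label{eq:test}
 g(t)\in V(t)+\im J,
\end{equation}
which does not involve $u(t)$ and is condition~(7) of~\cite{YC}. For
$w\in\R^d$, the coefficient of $u(t)$ in $w^\top g(t)$ is the row
vector $\ell_w(y(t))$, where
\[
 \ell_w(y)=w^\top J\,(y\otimes I_m).
\]
The linear map $\ell_w$ is nonzero if $w^\top J\ne0$. In the notation
of~\cite{YC}, $w^\top J=[\eta_T^\top\ \chi_T^\top]$.
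Algorithm~\ref{alg} restates the procedure of that paper in these
terms. As long as $\Hk_{n+k}(u_{[0,t-1]})$ has no columns, we regard it
as rank deficient and the requirement in~(c) as void.

\begin{algorithm}[ht]
\caption{The experiment of~\cite{YC}, with its step numbers}\label{alg}
All applied inputs have norm less than $\epsilon$. Start from $x(0)=0$,
apply $u(0),\dots,u(T-1)$, not all zero, and set $k=1$.

For $t=T,T+1,\dots$, stop with $L=t$ if $V(t)=\R^d$. Otherwise,
increase $k$ while $\Hk_{n+k}(u_{[0,t-1]})$ has full row rank. If
\eqref{eq:test} holds, select $w\perp V(t)$ with $w^\top J\neq0$
(Step~7). Then:
\begin{itemize}
\item[(a)] if \eqref{eq:test} fails, apply any $u(t)$ (Step~14);
\item[(b)] if it holds and $\ell_w(y(t))\ne0$, apply $u(t)$ with
  $w^\top g(t)\ne0$ (Step~9);
\item[(c)] if it holds and $\ell_w(y(t))=0$, apply $u(t)$ such that
  $\Hk_{n+k}(u_{[0,t]})$ has larger rank than
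  $\Hk_{n+k}(u_{[0,t-1]})$ (Step~11).
\end{itemize}
\end{algorithm}

Branches (a) and (b) enlarge $V(t)$ at once. The following notion
singles out the inputs that make no progress in branch~(c).

\begin{definition}[Escapes and stalling inputs]
Fix the experiment up to the state $x(t)$. An \emph{escape} is a
sequence $u(t),\dots,u(s)$ in $\R^m$, of unrestricted norm, that would
give $g(s)\notin V(t)$. Let $\delta(t)$ be the least length of an
escape. The set $Z(t)$ of \emph{stalling inputs} consists of the
vectors in $\R^m$ that do not begin an escape of length $\delta(t)$.
\end{definition}

\begin{theorem}[Termination with $T$-persistently exciting
data]\label{thm:main}
Let $(A,B)$ be controllable, $T\ge1$, and $0<\epsilon\le\bar\epsilon$,
with $\bar\epsilon$ as in Proposition~\ref{prop:span}.
\begin{itemize}
\item[(i)] In any run of Algorithm~\ref{alg}, at any time $t$ before it
stops, the instructions can be carried out and $Z(t)$ is a proper
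affine subspace of $\R^m$. In branch~(c), almost every input of norm
less than $\epsilon$ is admissible and lies outside $Z(t)$.
\item[(ii)] Every run that takes $u(t)\notin Z(t)$ whenever it is in
branch~(c) stops, with $\G_T(L)$ of full row rank and
\begin{equation}\label{eq:bound}
 L\le T+(n+1)(d-1).
\end{equation}
\end{itemize}
In particular, the conclusion of (ii) holds almost surely if each input
in branch~(c) has a density conditionally on the past.
\end{theorem}

\begin{proof}
Let $V(t)\ne\R^d$. We first check the instructions. Suppose that
\eqref{eq:test} holds but no $w$ can be selected. Then
$\im J\subseteq V(t)$, and so
$Fg(t-1)+\im J=g(t)+\im J\subseteq V(t)$, contrary to
Lemma~\ref{lem:hautus}. Branch~(b) excludes only a hyperplane of
inputs. In branch~(c), the Hankel columns are successive states of a
shift register driven by $u$, which is controllable. By
Lemma~\ref{lem:hautus}, this branch too excludes only a proper affine
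subspace.

Next we show that
\begin{equation}\label{eq:delta}
 \delta(t)\le n+1.
\end{equation}
If \eqref{eq:test} fails, then $\delta(t)=1$. Otherwise, consider the
selected $w$. Since $\ell_w\ne0$, Proposition~\ref{prop:span} provides
$s\in\{t,\dots,t+n\}$ and inputs $u(t),\dots,u(s-1)$ with
$\ell_w(y(s))\ne0$. Some $u(s)$ then gives $w^\top g(s)\ne0$, and hence
$g(s)\notin V(t)$. This proves \eqref{eq:delta}.

By \eqref{eq:sys}, each $g(s)$ is affine in any one input when the
others are fixed. So, for fixed later inputs, the vectors $u(t)$ with
$g(t+\delta(t)-1)\in V(t)$ form an affine subspace. The set $Z(t)$ is
the intersection of these subspaces over all later inputs, and it is
proper because a shortest escape exists. As proper affine subspaces
have measure zero, (i) follows.

For (ii), an iteration with $V(t+1)=V(t)$ must be in branch~(c). Its
input begins a shortest escape, so $\delta(t+1)\le\delta(t)-1$. By
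\eqref{eq:delta}, this happens at most $n$ times in a row. The rank of
$\G_T(t)$, which is $1$ at $t=T$, thus increases at least once every
$n+1$ iterations until it equals $d$. This gives \eqref{eq:bound}.
Finally, an input with a conditional density falls in $Z(t)$ with
probability zero.
\end{proof}

A random choice in branch~(c) requires no knowledge of $Z(t)$. The
guarantee can also be made deterministic.

\begin{remark}[Avoiding stalling inputs without a model]
By \eqref{eq:sys}, $x(s+1)$ is a fixed linear function of $g(s)$. As in
data-driven simulation~\cite{MR}, it follows that
\[
 g(s)=\G_T(t)\alpha\ \Longrightarrow\
 x(s+1)=[\,x(T)\ \cdots\ x(t)\,]\alpha .
\]
For any candidate inputs, the data therefore determine
$g(t),g(t+1),\dots$ up to and including the first one outside $V(t)$.
Since $g(s)$ is affine in each input, the free entries of an escape can
be sought among $0$ and the $m$ coordinate vectors. Hence $\delta(t)$,
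and whether a given input lies in $Z(t)$, are decided by finitely many
rank tests on the data, although their number may be exponential in
$n$. Now fix $2m+1$ inputs of norm less than $\epsilon$, no $m+1$ of
them on a hyperplane. At most $m$ are stalling and at most $m$ violate
the requirement in~(c), so one of them can always be used.
\hfill$\triangleright$
\end{remark}

\begin{remark}[The controllability hypothesis]
Controllability of $(A,B)$ was used twice: to get $W=\R^{n+1}$ from
$[1;0]\in W$, and to ensure that $(A,[B\ N])$ is controllable. Both
follow if the states of \eqref{eq:sys} reachable from the origin span
$\R^n$, so Theorem~\ref{thm:main} holds under this weaker condition.
The condition is also necessary, since the top $n$ rows of $\G_T(L)$
are made of such states. \hfill$\triangleright$
\end{remark}

\section{Data-Based Optimal Control}

We now recover the use made of the data in~\cite{YC}. Given $x_0,x_f$
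and positive semidefinite $Q,R$, the control problem is
\begin{equation}\label{eq:P}
\begin{aligned}
 \min\ &\sum_{s=0}^{T-1}\bar x(s)^\top Q\bar x(s)
        +\bar u(s)^\top R\bar u(s)\\
 \text{s.t.}\ &(\bar x,\bar u)\text{ solves \eqref{eq:sys}},\
        \bar x(0)=x_0,\ \bar x(T)=x_f .
\end{aligned}
\end{equation}
For $\alpha=(\alpha_0,\dots,\alpha_{L-T})$, let
$x_\alpha(s)=\sum_i\alpha_ix(s+i)$ for $0\le s\le T$, and define
$u_\alpha(s)$ and $v_\alpha(s)$ likewise for $0\le s<T$.

\begin{theorem}[Equivalent data-based problem,
{\cite[Thm.~IV.1]{YC}}]
If the data are $T$-persistently exciting, the trajectories of
\eqref{eq:sys} over the horizon $T$ are exactly the pairs
$(x_\alpha,u_\alpha)$ with
\begin{equation}\label{eq:alpha}
 v_\alpha(s)=[u_\alpha(s);\,x_\alpha(s)\otimes u_\alpha(s)],
 \quad 0\le s<T.
\end{equation}
Hence \eqref{eq:P} is equivalent to minimizing the cost of
$(x_\alpha,u_\alpha)$ over $\alpha$, subject to \eqref{eq:alpha},
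$x_\alpha(0)=x_0$, and $x_\alpha(T)=x_f$.
\end{theorem}

\begin{proof}
By linearity, $x_\alpha(s+1)=Ax_\alpha(s)+[B\ N]v_\alpha(s)$ for every
$\alpha$. Under \eqref{eq:alpha}, this is \eqref{eq:sys}. Conversely,
given a trajectory $(\bar x,\bar u)$, let
$\bar v=[\bar u;\bar x\otimes\bar u]$ and solve
$\G_T(L)\alpha=[\bar x(0);\bar v(0);\dots;\bar v(T-1)]$. Then
$v_\alpha=\bar v$, $u_\alpha=\bar u$, and $x_\alpha(0)=\bar x(0)$. The
same recursion gives $x_\alpha=\bar x$, and \eqref{eq:alpha} follows.
\end{proof}

\section{Examples}

The two examples below are not used in the proofs. They show that
Theorem~\ref{thm:main} fails if either the proviso in branch~(c) or the
bound on $\epsilon$ is dropped.

\begin{example}[An admissible run that never stops]\label{ex:counter}
Let $n=2$, $m=T=1$, and
\begin{align*}
 x_1(t+1)&=x_1(t)+x_2(t)-u(t)-x_2(t)u(t),\\
 x_2(t+1)&=-x_1(t)+u(t).
\end{align*}
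Here $B=[-1;1]$ and $AB=[0;1]$, so $(A,B)$ is controllable. Given any
$\epsilon>0$, take $a>1/\epsilon$ and
\[
 u(0)=\tfrac1{a+1},\qquad u(1)=0,\qquad
 u(t)=\tfrac1{a+t}\quad(t\ge2).
\]
From $x(0)=0$, induction gives
\[
 x(1)=\tfrac1{a+1}[-1;1],\qquad
 x(t)=\big[0;\tfrac1{a+t-1}\big]\quad(t\ge2).
\]
Thus $x_1(t)u(t)=0$ for all $t$, and $\G_1(t)$ always has a zero row.
We show that, for suitable $a$, these inputs obey Algorithm~\ref{alg},
no matter which vectors $w$ are selected.

Condition \eqref{eq:test} reads $x(t)\in\spn\{x(0),\dots,x(t-1)\}$. It
fails at $t=1,2$, where any input is allowed, and holds for $t\ge3$.
Let $t\ge3$, and write $w=[\xi_1;\xi_2;\eta;\chi_1;\chi_2]$ to match
$g=[x_1;x_2;u;x_1u;x_2u]$. Orthogonality to $g(0)$ and $g(2)$ gives
$\eta=0$ and $\xi_2=-\chi_2u(2)$. Therefore
\begin{align*}
 \ell_w(y(t))&=\chi_2x_2(t),\\
 w^\top g(t)&=\chi_2x_2(t)\big(u(t)-u(2)\big).
\end{align*}
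If $\chi_2\ne0$, the algorithm is in branch~(b) and $u(t)$ is
admissible.

If $\chi_2=0$, it is in branch~(c). For $r\ge3$, consider
$\Delta_r(a)=\det[u(i+j)]_{i,j=0}^{r-1}$ as a rational function of $a$.
The $r$ antidiagonal entries equal $1/(a+r-1)$, and no other entry has
a pole at $a=1-r$. So $\Delta_r$ has a pole of order $r$ there, and
hence only finitely many zeros. Choose $a>1/\epsilon$ outside the
countable set of zeros of all the $\Delta_r$. Then the first $r$ Hankel
columns of depth $r$ are independent for every $r\ge3$. In particular,
each new column raises the rank of $\Hk_{n+k}$ until that rank is full,
as branch~(c) requires.

This run never stops, although its input is persistently exciting of
every order. For $t\ge4$, one finds $\delta(t)=2$ and
$Z(t)=\{1/(a+t)\}$, so the run picks the only stalling input each time.
\hfill$\triangleright$
\end{example}

\begin{example}[A large input can trap the state]
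Let $n=m=1$, $T=2$, and $x(t+1)=x(t)+(1+x(t))u(t)$, so that $A=B=1$. If
$\epsilon>1$, the experiment may begin with $u(0)=-1$. Whatever inputs
follow, $x(t)=-1$ and $v(t)=[u(t);-u(t)]$ for all $t\ge1$. The last two
rows of $\G_2(t)$ then always sum to zero. \hfill$\triangleright$
\end{example}

\section{Conclusions}

For a bilinear system with controllable linear part, started at the
origin and driven by small inputs, a rank-deficient data matrix can
always gain rank within $n+1$ steps. This fact proves that the
experiment of Yuan and Cort\'es terminates, with the length bound
\eqref{eq:bound}, as long as its Step~11 avoids the stalling inputs.
Without that proviso, termination can fail. We leave open whether the
minimal length $T+d-1$ can always be attained, and how the argument
extends to noisy measurements.

\end{document}
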